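# A SHORT PROOF THAT BOUNDED STRING-AVERAGING PROJECTION SEQUENCES CONVERGE IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor and Tom proved that the string-averaging projection algorithm in Euclidean space, with fixed strings and weights, converges from every starting point if one of its sequences is bounded, whether or not the closed convex sets intersect. We give a short, self-contained proof. It minimizes the step length over the closure of the sequence, and needs no product space, no fixed-point theorem and no averagedness estimate. Under the same boundedness assumption it also covers their scheme with several blocks of strings.

*Keywords:* String-averaging; inconsistent convex feasibility; strictly nonexpansive operator; bounded orbit

## 1 INTRODUCTION

This paper concerns the convergence proof of a projection algorithm for the **convex feasibility problem**. The problem asks for a point common to given nonempty closed convex sets $C_1,\ldots,C_m$ in $V=R^n$, and it is called **inconsistent** when there is no such point. The **string-averaging** algorithm of Censor, Elfving and Herman [6] iterates a weighted average $T$ of compositions of projections onto these sets. Censor and Tom [8, Theorem 5.2] showed, without assuming consistency, that if one sequence $x^{k+1}=T(x^k)$ is bounded then all such sequences converge. Their proof passes to a product space and extends the limit-cycle theorem of Gubin, Polyak and Raik [15] with the help of the fixed-point theorem of Browder and Petryshyn [3]. See Censor and Zaknoon [9] for a survey of the inconsistent case, and Reem and Censor [16] for recent results on boundedness.

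The simplest earlier route known to us uses averaged operators and has four steps.

(a) The rules for composing and averaging such operators give a constant $\rho>0$ with
$$\|T(x)-T(y)\|^2+\rho\,\|(x-T(x))-(y-T(y))\|^2\le\|x-y\|^2.$$

(b) The Browder–Petryshyn theorem turns a bounded sequence into a fixed point.

(c) Summing the inequality in (a) along the sequence, with $y$ that fixed point, gives $x^{k+1}-x^k\to0$.

(d) A cluster point is therefore fixed, and the distances to it decrease to zero.

For (a) see Combettes [11] and Cegielski [5], and for its use in string-averaging see Barshad and Censor [2, Corollary 2.17]. There are two variants. Steps (a) and (c) can be traded for the convergence theorem for paracontractions of Elsner, Koltracht and Neumann [14], but (b) is then still needed. Step (b) can be traded for the asymptotic formula $\lim\|x^{k+1}-x^k\|=\lim\|x^k\|/k$ of Baillon, Bruck and Reich [1] and Bruck and Reich [4]. One must then prove that formula and show that $T$ is averaged or strongly nonexpansive.

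Our contribution is a proof with fewer and more elementary steps. In place of (a) we use only an equality case: $T$ either shortens a difference $x-y$ or leaves it unchanged. In place of both (b) and (c) we use one observation. On the closure of a bounded orbit, take a point $z$ whose step $v=T(z)-z$ is shortest. Later steps cannot be shorter, so they all equal $v$, and boundedness forces $v=0$. The only existence theorem used is that a continuous function attains its minimum on a nonempty closed bounded subset of $R^n$.

The ingredients have a history. Operators with the above equality case are called strictly nonexpansive, see [5] and Censor, Pantelimon and Popa [7, Definition 1]. The closest work that we recall is by De Pierro and Iusem [12]. They compose and average operators that have this property together with an extra orthogonality property, and they obtain fixed points as minimizers of the step length when its minimum over the whole space is attained. We minimize over the closure of an orbit, where attainment is automatic, and we do not need orthogonality. Combining the step length with compactness goes back to Cheney and Goldstein [10] and Edelstein [13], whose hypotheses make the step length decrease strictly. Our equal steps are an exact counterpart of the asymptotically equal steps behind the formula of [1, 4]. We claim only the simplification of the proof, since the convergence statements below can also be derived from these earlier theories.

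Section 2 proves the two standard facts that we need, and Section 3 describes the algorithms. The minimization argument is in Section 4, and the theorem of Censor and Tom follows in Section 5. No proof relies on a cited result.

## 2 PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm on $V$. The **projection** $P(x)$ of $x$ onto a nonempty closed convex set $C$ is the point of $C$ nearest to $x$. It satisfies

$$\langle x-P(x),\,c-P(x)\rangle\le0\quad\text{for all }c\in C,\tag{1}$$

because $\|x-P(x)-s(c-P(x))\|^2$, as a function of $s\in[0,1]$, is smallest at $s=0$ and so has a nonnegative derivative there.

**Definition 2.1** An operator $T:V\to V$ is **strictly nonexpansive** if, for all $x,y\in V$,

$$\|T(x)-T(y)\|\le\|x-y\|,\quad\text{with equality only if }\ T(x)-T(y)=x-y.\tag{2}$$

**Proposition 2.2** *The projection $P$ onto a nonempty closed convex set is strictly nonexpansive.*

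**Proof.** Put $u=x-y$ and $p=P(x)-P(y)$. By (1), $\langle x-P(x),p\rangle\ge0\ge\langle y-P(y),p\rangle$, so $\langle u-p,p\rangle\ge0$. Hence $\|u\|^2\ge\|p\|^2+\|u-p\|^2$, which gives (2). ■

**Proposition 2.3** *Strict nonexpansiveness is preserved by (i) finite compositions and (ii) finite convex combinations with positive weights.*

**Proof.** (i) It suffices to treat two strictly nonexpansive operators. We have

$$\|T_2T_1(x)-T_2T_1(y)\|\le\|T_1(x)-T_1(y)\|\le\|x-y\|.$$

If the two ends are equal, then (2) gives $T_2T_1(x)-T_2T_1(y)=T_1(x)-T_1(y)=x-y$.

(ii) For $T=\sum_t\omega_tT_t$ with each $T_t$ strictly nonexpansive, we have

$$\|T(x)-T(y)\|\le\sum_t\omega_t\|T_t(x)-T_t(y)\|\le\|x-y\|.$$

If the two ends are equal, then $\|T_t(x)-T_t(y)\|=\|x-y\|$ for every $t$. By (2), every $T_t(x)-T_t(y)$ equals $x-y$, and so does their average. ■

## 3 PROJECTION ALGORITHMS

Denote by $P_i$ the projection onto $C_i$. A **string** is a finite nonempty list of indices from $\{1,\ldots,m\}$, with repetitions allowed. Fix strings $I_t=(i^t_1,\ldots,i^t_{\gamma_t})$ and weights $\omega_t>0$, for $t=1,\ldots,S$, with $\sum_t\omega_t=1$. They define the **string-averaging operator**

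$$T=\sum_{t=1}^S\omega_t\,P_{i^t_{\gamma_t}}\cdots P_{i^t_2}P_{i^t_1}.\tag{3}$$

The **general scheme** of [8, Algorithm 3.3] uses instead

$$T=U_B\cdots U_2U_1,\tag{4}$$

where each $U_b$ has the form (3), with its own strings and weights. Both operators are used in the following iteration.

**Algorithm 3.1 (Iteration of $T$).**

**Initialization:** Choose any $x^0\in V$.

**Iterative Step:** For $k\ge0$, set $x^{k+1}=T(x^k)$.

We call $\{x^k\}_{k\ge0}$ the **orbit** of $x^0$.

## 4 A TOOL FOR THE CONVERGENCE ANALYSIS

The next argument finds a fixed point and identifies it as the limit.

**Theorem 4.1** *Every bounded orbit of a strictly nonexpansive operator $T:R^n\to R^n$ converges to a fixed point of $T$.*

**Proof.** Let $K$ be the closure of the set $\{x^k\mid k\ge0\}$. It is compact, and $T(K)\subseteq K$ because $T$ is continuous. Choose $z\in K$ minimizing $\|T(x)-x\|$ over $K$, and put $v=T(z)-z$.

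Suppose that $y\in K$ and $T(y)-y=v$. Since $T(y)\in K$, minimality and (2) give

$$\|v\|\le\|T(T(y))-T(y)\|\le\|T(y)-y\|=\|v\|.\tag{5}$$

By the equality case of (2), $T(T(y))-T(y)=v$ as well. Induction, starting from $y=z$, shows that $T^j(z)=z+jv\in K$ for all $j\ge0$. Since $K$ is bounded, $v=0$, that is, $T(z)=z$.

Now $\|x^{k+1}-z\|=\|T(x^k)-T(z)\|\le\|x^k-z\|$. These nonincreasing distances have infimum zero because $z\in K$. Hence $x^k\to z$. ■

## 5 CONVERGENCE OF STRING-AVERAGING WITHOUT A CONSISTENCY ASSUMPTION

We can now prove [8, Theorem 5.2] in full.

**Theorem 5.1** *Let $T$ be the string-averaging operator (3) of nonempty closed convex sets $C_1,\ldots,C_m\subseteq R^n$, which need not intersect. If Algorithm 3.1 generates a bounded sequence from some starting point, then from every starting point it converges to a fixed point of $T$.*

**Proof.** By Propositions 2.2 and 2.3, $T$ is strictly nonexpansive. Let $y^0$ have a bounded orbit. For any $x^0$ and all $k$ we have $\|T^k(x^0)-T^k(y^0)\|\le\|x^0-y^0\|$. Thus the orbit of $x^0$ is bounded, and Theorem 4.1 applies. ■

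The general scheme, stated in [8] without a convergence proof, needs no further work.

**Corollary 5.2** *If the operator (4) has one bounded orbit, then each of its orbits converges to one of its fixed points.*

**Proof.** This operator is strictly nonexpansive by Propositions 2.2 and 2.3, and the preceding proof used no other property of (3). ■

We close with a standard example showing that the boundedness assumption cannot be dropped.

**Example 5.3** In $R^2$ let $C_1$ be the horizontal axis, let $C_2=\{(a,b)\mid b\ge e^a\}$, and take the single string $(2,1)$, so that $T=P_1P_2$. A fixed point would have the form $z=(a,0)$ with $P_2(z)$ vertically above it, which forces $P_2(z)=(a,e^a)$. But the squared distance $(s-a)^2+e^{2s}$ from $z$ to $(s,e^s)\in C_2$ has a nonzero derivative at $s=a$, so $(a,e^a)$ is not the nearest point. The continuous operator $T$ therefore has no fixed point, and none of its orbits converges.
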